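\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cH}{{\cal H}}
\newcommand{\cB}{{\cal B}}
\newcommand{\Fin}{{\rm Fin}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{\Large\bf A pre-order principle and set-valued Ekeland variational principles without strict scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract.} Qiu's general set-valued Ekeland variational principle requires one scalarization which decreases strictly along the underlying pre-order. We replace this requirement by a condition on the individual values of the perturbation, and we prove that the condition is necessary and sufficient for a class of values. For weakly compact values it is a countable chain condition on the ordering cone. It holds for all cones in a normed space exactly when the space has no uncountable biorthogonal system. We also show that the scalarization may depend on the pair of points compared, for all cones, exactly when the space is separable. An example shows that the new principle applies where no strict scalarization exists and no metric makes the decreasing sequences Cauchy.
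\end{minipage}
\end{center}

\section*{\large\bf 1. Introduction}

Ekeland's variational principle [5] (briefly, EVP) asserts the existence of a minimal point for an order built from a function and a metric. Br\'ezis and Browder [4] isolated its order-theoretic content. The principle has since been extended to maps with values in a linear space $Y$ ordered by a convex cone $D$. N\'emeth [16] worked with cone-valued metrics and regular cones, and Ha [10] treated set-valued objective maps. Set-valued perturbations were studied by Guti\'errez, Jim\'enez and Novo [9], Bednarczuk and Zagrodny [3], Liu and Ng [14], and Tammer and Z\u{a}linescu [21].

Flores-Baz\'an, Guti\'errez and Novo [6] allowed both a set-valued objective $f$ and a family of set-valued perturbations $F_\lambda$. Qiu [18, Theorems 2.1 and 3.1] obtained a pre-order principle and an EVP which contain their result and many others. Besides lower boundedness and a sequential completeness condition, he assumes that one monotone function $\xi$ on $Y$ satisfies
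$$\inf\xi\circ f(x')<\inf\xi\circ f(x)\eqno{\rm (E)}$$
whenever $x'\ne x$ precedes $x$ and the right side is finite. He later relaxed (E) slightly to cover weak $\tau$-functions [19], and weakened the lower boundedness for perturbations $d(\cdot,\cdot)H$ [20]. Hamel and Z\u{a}linescu [12] unified much of the subject. Their two basic tools separate points by a strictly monotone real function [12, Theorem 3.4] or by a metric in which decreasing sequences are Cauchy [12, Theorem 3.7]. Further vector EVPs obtained by scalarization are given in [1].

Thus these results use one real-valued device to separate all comparable pairs at once. It is natural to ask for much less, namely that for each pair $x'\ne x$ some set $F_\lambda(x',x)$ stays away from $-D$. In this paper we determine when that is enough. Theorem 3.1 is an EVP in which (E) is replaced by the requirement that these sets are controlled by a ``divergent'' class. It contains [18, Theorem 3.1] and [19, Theorem 3.1], and Theorem 3.2 shows that it fails for every class which is not divergent. For objective maps whose values are bounded below we then obtain the following explicit answers.

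\begin{itemize}
\item Weakly compact sets which miss $-\cl(D)$ are enough if and only if every uncountable family $(k_i)$ in $D\setminus-\cl(D)$ satisfies $\sum_i l(k_i)=+\infty$ for some positive continuous linear functional $l$. In $C(K)$ this is the countable chain condition on $K$. It holds for all cones of a normed space if and only if the space has no uncountable biorthogonal system.
\item In a normed space, arbitrary sets $H$ with $0\notin\cl(H+D)$ are enough if and only if $D$ has a regularity property. This holds for all cones if and only if $\dim Y<\infty$.
\item In a normed space, the function in (E) can be replaced by a continuous monotone function depending on $(x,x')$, for all cones, if and only if $Y$ is separable.
\end{itemize}

Example 4.1 gives a problem covered by these results for which no $\xi$ as in [18, 19], linear or not, and no metric as in [12, Theorem 3.7] exists.

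Several ingredients are classical. Obtaining minimal points by excluding uncountable well-ordered chains is the method of countably orderable sets of Gajek and Zagrodny [7], applied to EVP in [3]. Ordering principles with values in partially ordered spaces appear in [6]. The new point is to find the exact obstruction for set-valued maps, which is not a chain in $Y$ (Remark 4.1). Other sources are indicated where they are used. We work in ZFC.

Section 2 contains the pre-order principle, and Section 3 the general EVP and its converse. In Section 4 we characterize the admissible cones and spaces. Section 5 gives an application to lattice-valued metrics.

\section*{\large\bf 2. A pre-order principle}

Following [18], a pre-order on a nonempty set $X$ is a transitive relation $\preceq$, and $S(x):=\{z\in X:z\preceq x\}$. A sequence $(x_n)$ is decreasing if $x_{n+1}\preceq x_n$ for all $n$. Fix $x_0\in X$ and a function $\eta:X\to\mathbb R\cup\{\pm\infty\}$ which is monotone, that is, $z\preceq x$ implies $\eta(z)\le\eta(x)$.

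We call $x\in S(x_0)$ {\it flat} if $\eta(x)$ is finite, $S(x)$ has at least two points, and $\eta(z)=\eta(x)$ for all $z\in S(x)$. Let $\omega_1$ be the first uncountable ordinal. We often use that its countable subsets are bounded. A {\it descent} is a family $(z_\alpha)_{\alpha<\omega_1}$ in $S(x_0)$ such that $z_\beta\preceq z_\alpha$ for $\alpha<\beta$ and $z_{\alpha+1}\ne z_\alpha$ for all $\alpha$.

\medskip
{\bf Theorem 2.1.} {\sl Assume the following.

{\rm (A)} $-\infty<\inf\eta(S(x_0))<+\infty$.

{\rm (B$^*$)} No descent consists entirely of flat points.

{\rm (C)} If $x_n\in S(x_{n-1})$ and $\eta(x_n)<+\infty$ for all $n\ge1$, and $\eta(x_n)-\inf\eta(S(x_{n-1}))\to0$, then $\bigcap_nS(x_n)\ne\emptyset$.

Then some $\hat x\in X$ satisfies

{\rm (a)} $\hat x\in S(x_0)$;

{\rm (b)} $S(\hat x)\subset\{\hat x\}$.}

\medskip
{\bf Proof.} Suppose not. Then for each $x\in S(x_0)$ we can choose $g(x)\in S(x)\setminus\{x\}$. Using (A), choose successively $x_n\in S(x_{n-1})$ with
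$$\eta(x_n)<\inf\eta(S(x_{n-1}))+2^{-n}.$$
All these infima are finite. By (C) there is $u\in\bigcap_nS(x_n)$. If $v\in S(u)$, then $v\in S(x_{n-1})$ for all $n$, so
$$\eta(v)\le\eta(u)\le\eta(x_n)<\eta(v)+2^{-n}.$$
Hence $\eta$ is finite and constant on $S(u)$. For $v\in S(u)$, the set $S(v)\subset S(u)$ contains the distinct points $g(v)$ and $g(g(v))$. So every point of $S(u)$ is flat.

We construct a descent in $S(u)$. Put $z_0=g(u)$ and $z_{\alpha+1}=g(z_\alpha)$. For a countable limit ordinal $\alpha$, take $\alpha_1<\alpha_2<\cdots$ with supremum $\alpha$. Since $\eta$ is constant on $S(u)$, condition (C) applies to the sequence $x_0,z_{\alpha_1},z_{\alpha_2},\dots$. Choose $z_\alpha\in\bigcap_nS(z_{\alpha_n})$. By transitivity, $z_\alpha\in S(u)$ and $z_\alpha\preceq z_\beta$ for all $\beta<\alpha$. The resulting descent contradicts (B$^*$).\eop

{\bf Remark 2.1.} Conditions (A) and (C), and the construction of $u$, come from [18]. Condition (B) of [18] requires $\eta(x')<\eta(x)$ for $x'\in S(x)\setminus\{x\}$. That of [19] requires $\min\{\eta(z_1),\eta(z_2)\}<\eta(x)$ for distinct $z_1,z_2\in S(x)$. In both cases $x\in S(x_0)$ and $\eta(x)$ is finite. Either condition rules out flat points altogether, so Theorem 2.1 contains both principles. Here $\eta$ may even be constant.

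\section*{\large\bf 3. A general set-valued EVP and its converse}

Let $Y$ be a real linear space and $D\subset Y$ a convex cone, with $0\in D$. Let $f:X\to2^Y\setminus\{\emptyset\}$, and write $f(Z)=\bigcup_{x\in Z}f(x)$. Let $F_\lambda:X\times X\to2^D\setminus\{\emptyset\}$, $\lambda\in\Lambda\ne\emptyset$, have {\it property TI}: given $x_1,x_2,x_3$ and $\lambda$, there are $\mu,\nu\in\Lambda$ with
$$F_\mu(x_1,x_2)+F_\nu(x_2,x_3)\subset F_\lambda(x_1,x_3)+D.$$
Then the relation
$$x'\preceq x\iff f(x)\subset f(x')+F_\lambda(x',x)+D\ \mbox{ for all }\lambda\in\Lambda$$
is transitive [18, Lemma 3.1], and $x'\preceq x$ implies $f(x)+D\subset f(x')+D$.

Let $\xi:Y\to\mathbb R\cup\{\pm\infty\}$ be $D$-monotone, that is, $\xi(y)\le\xi(y+k)$ for $k\in D$. Then $\eta(x):=\inf\xi\circ f(x)$ is monotone. We call $(X,f,(F_\lambda),x_0,\xi)$ a {\it problem} if this $\eta$ satisfies (A) and (C). These are assumptions (D) and (F) of [18, Theorem 3.1], so a problem has all the hypotheses of that theorem except (E). The choice $\xi=0$ is allowed. For it, (A) and (C) say that $S(x_0)\neq\emptyset$ and that every decreasing sequence in $S(x_0)$ has a lower bound.

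A {\it boundedness class} is a family $\cB$ of subsets of $Y$ such that $A\in\cB$, $y\in Y$ and $A'\subset y+A+D$ imply $A'\in\cB$. Examples are $2^Y$ and the class $\cB_o$ of sets contained in some $b+D$.

Let $\Fin$ be the family of finite subsets of $\omega_1$. For $s\in\Fin$, we write $s<\alpha$ if every element of $s$ is less than $\alpha$.

\medskip
{\bf Definition 3.1.} Let $\cH$ be a family of nonempty subsets of $D$. An {\it $\cH$-summation} is a map $\sigma:\Fin\to D$ with $\sigma(\emptyset)=0$ for which there are sets $H_\alpha\in\cH$, $\alpha<\omega_1$, not necessarily distinct, such that
$$\sigma(s\cup\{\alpha\})-\sigma(s)\in H_\alpha\quad\mbox{whenever }s<\alpha.\eqno{(3.1)}$$
We call $\cH$ {\it $\cB$-divergent} if $-\sigma(\Fin)\notin\cB$ for every $\cH$-summation $\sigma$.

\medskip
If $H_\alpha=\{k_\alpha\}$, then $\sigma(s)=\sum_{\alpha\in s}k_\alpha$. In general, the term taken from $H_\alpha$ may depend on the earlier indices.

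\medskip
{\bf Theorem 3.1.} {\sl Let $\cB$ be a boundedness class and let $\cH$ be $\cB$-divergent. Consider a problem with the following properties.

{\rm (E$_\cH$)} For every flat $x$ and every $x'\in S(x)\setminus\{x\}$, there are $\lambda\in\Lambda$ and $H\in\cH$ with $F_\lambda(x',x)\subset H+D$.

{\rm (G)} $\bigcup_\alpha f(z_\alpha)\in\cB$ for every descent $(z_\alpha)$. (This holds if $f(S(x_0))\in\cB$.)

Then some $\hat x\in X$ satisfies

{\rm (a)} $f(x_0)\subset f(\hat x)+F_\lambda(\hat x,x_0)+D$ for all $\lambda\in\Lambda$;

{\rm (b)} for every $x\ne\hat x$ there is $\lambda\in\Lambda$ with $f(\hat x)\not\subset f(x)+F_\lambda(x,\hat x)+D$.}

\medskip
We call such a point $\hat x$ an {\it Ekeland point}.

\medskip
{\bf Proof.} By Theorem 2.1 it suffices to verify (B$^*$). Suppose that $(z_\alpha)$ is a descent of flat points. The sets $A_\alpha:=f(z_\alpha)+D$ increase with $\alpha$. Applying (E$_\cH$) to $z_\alpha$ and $z_{\alpha+1}$, we find $H_\alpha\in\cH$ with
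$$A_\alpha\subset A_{\alpha+1}+H_\alpha.\eqno{(3.2)}$$
Fix $y\in A_0$. By induction on the size of $s$ we define $\sigma(s)$ so that (3.1) holds and
$$y-\sigma(s)\in A_\alpha\quad\mbox{whenever }s<\alpha.\eqno{(3.3)}$$
Put $\sigma(\emptyset)=0$. A nonempty member of $\Fin$ is uniquely of the form $s\cup\{\alpha\}$ with $s<\alpha$. By (3.3) and (3.2), there is $h\in H_\alpha$ with $y-\sigma(s)-h\in A_{\alpha+1}$. Put $\sigma(s\cup\{\alpha\})=\sigma(s)+h$. Since the sets $A_\beta$ increase, (3.3) holds for $s\cup\{\alpha\}$.

Thus $\sigma$ is an $\cH$-summation and
$$-\sigma(\Fin)\subset-y+\bigcup_\alpha f(z_\alpha)+D.$$
By (G), $-\sigma(\Fin)\in\cB$, contrary to divergence.\eop

{\bf Remark 3.1.} For $\cH=\emptyset$ and $\cB=2^Y$, divergence and (G) are automatic, and (E$_\cH$) says that there is no flat point. By Remark 2.1, this case already contains [18, Theorem 3.1] and [19, Theorem 3.1].

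\medskip
The next result shows that the assumption on $\cH$ cannot be weakened, whatever $Y$, $D$ and $\cB$ are.

\medskip
{\bf Theorem 3.2.} {\sl If $\cH$ is not $\cB$-divergent, then there is a problem with $\xi=0$, a single perturbation $F$ and $f(X)\in\cB$ which satisfies {\rm (E$_\cH$)} and has no Ekeland point.}

\medskip
{\bf Proof.} Take $\sigma$ and $(H_\alpha)$ as in (3.1) with $-\sigma(\Fin)\in\cB$. Put $X=\omega_1$, $x_0=0$, $f(\alpha)=\{-\sigma(s):s<\alpha\}$ and
$$F(x,x)=\{0\},\qquad F(x',x)=H_x\quad(x'\ne x).\eqno{(3.4)}$$
We check TI. If $x_1=x_3$, then $F(x_1,x_3)+D=D$ and the inclusion is clear. If $x_1\ne x_3$, then one of $F(x_1,x_2)$, $F(x_2,x_3)$ equals $H_{x_3}=F(x_1,x_3)$, and the other lies in $D$.

If $s<\alpha<\beta$, then
$$-\sigma(s)\in-\sigma(s\cup\{\alpha\})+H_\alpha\subset f(\beta)+F(\beta,\alpha).$$
Hence $\beta\preceq\alpha$ whenever $\alpha<\beta$. So every sequence has a lower bound, and (A) and (C) hold with $\xi=0$. Clearly (E$_\cH$) holds and $f(X)=-\sigma(\Fin)$. Since $\alpha+1\preceq\alpha$ for all $\alpha$, no point satisfies (b).\eop

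\section*{\large\bf 4. Set-valued EVPs and the geometry of the ordering cone}

In this section $Y$ is a Hausdorff locally convex space and $D^+$ is the cone of continuous linear functionals which are nonnegative on $D$. Let $\cB_s$ be the boundedness class of all sets on which each $l\in D^+$ is bounded below. It contains the $D$-bounded sets, that is, the subsets of $M+D$ with $M$ bounded.

We say that $(Y,D)$ {\it admits} $\cH$ if an Ekeland point exists for every problem which satisfies (E$_\cH$) and has $f(x)\in\cB_s$ for each $x$. No common lower bound for the values of $f$ is required.

When $Y$ is normed, we put
$$q(y):={\rm dist}(y,-D)=\max\{l(y):l\in D^+,\ \|l\|\le1\}.$$
The equality follows from the Hahn--Banach theorem. The function $q$ is $D$-monotone, and $0\notin\cl(H+D)$ if and only if $\inf q(H)>0$.

\medskip
{\bf Lemma 4.1.} {\sl $(Y,D)$ admits $\cH$ if and only if, for every $\cH$-summation $\sigma$, some $l\in D^+$ is unbounded on $\sigma(\Fin)$. If $Y$ is normed, such an $l$ exists if and only if $q$ is unbounded on $\sigma(\Fin)$.}

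\medskip
{\bf Proof.} The stated condition is $\cB_s$-divergence, so it is necessary by Theorem 3.2. For sufficiency we check (G). If $(z_\alpha)$ is a descent and $l\in D^+$, then $\alpha\mapsto\inf l(f(z_\alpha))$ is a nonincreasing real function on $\omega_1$. It is bounded below on every countable set, hence bounded below. So Theorem 3.1 applies.

Let $Y$ be normed. We have $l\le\|l\|q$ for $l\in D^+$, which gives one implication. Conversely, let $y_n\in\sigma(\Fin)$ satisfy $q(y_n)\ge4^n$. Take $l_n\in D^+$ with $\|l_n\|\le1$ and $l_n(y_n)\ge4^n$. Then $l=\sum_n2^{-n}l_n\in D^+$, and $l(y_n)\ge2^n$ because $y_n\in D$.\eop

In particular, if a normed $(Y,D)$ does not admit $\cH$, then the counterexample of Theorem 3.2 has a $D$-bounded range $f(X)$. We consider three classes of nonempty sets:
\begin{align*}
\cH_{wc}&=\{H\subset D\setminus-\cl(D): H\mbox{ is weakly compact}\},\\
\cH_{cv}&=\{H\subset D: H\mbox{ is convex and }0\notin\cl(H+D)\},\\
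\cH_{all}&=\{H\subset D: 0\notin\cl(H+D)\}.
\end{align*}

{\bf Theorem 4.1.} {\sl The following are equivalent.

{\rm (i)} $(Y,D)$ admits $\cH_{wc}$.

{\rm (ii)} $(Y,D)$ admits the class of singletons in $D\setminus-\cl(D)$.

{\rm (CC)} For every family $(k_i)_{i\in I}$ in $D\setminus-\cl(D)$ with $I$ uncountable, there is $l\in D^+$ with $\sum_{i\in I}l(k_i)=+\infty$.}

\medskip
{\bf Proof.} Clearly (i) implies (ii). To deduce (CC) from (ii), pass to a subfamily indexed by $\omega_1$ and apply Lemma 4.1 to $\sigma(s)=\sum_{\alpha\in s}k_\alpha$.

Suppose that (i) fails. By Lemma 4.1 there are $H_\alpha\in\cH_{wc}$ and $\sigma$ as in (3.1) such that $c_l:=\sup l(\sigma(\Fin))<+\infty$ for all $l\in D^+$. Give each $H_\alpha$ the weak topology. Then $P=\prod_{\alpha<\omega_1}H_\alpha$ is compact, and the sets
$$P_s=\Big\{(k_\alpha)\in P:\ \sum_{\alpha\in s}l(k_\alpha)\le c_l\ \mbox{ for all }l\in D^+\Big\},\qquad s\in\Fin,$$
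are closed. Each $P_s$ is nonempty. Indeed, for $s=\{\alpha_1<\cdots<\alpha_n\}$ the vectors
$$k_{\alpha_j}=\sigma(\{\alpha_1,\dots,\alpha_j\})-\sigma(\{\alpha_1,\dots,\alpha_{j-1}\})\in H_{\alpha_j}$$
have sum $\sigma(s)$, and the other coordinates can be arbitrary. Since $H_\alpha\subset D$, we have $P_{s\cup t}\subset P_s\cap P_t$. By compactness some $(k_\alpha)$ lies in every $P_s$. Then $\sum_\alpha l(k_\alpha)\le c_l$ for all $l\in D^+$, so (CC) fails.\eop

{\bf Remark 4.1.} If some $l\in D^+$ is positive on $D\setminus-\cl(D)$, then (CC) holds, because an uncountable sum of positive numbers is infinite. This is the case reached by linear scalarization.

On the other hand, the absence of uncountable well-ordered chains in $Y$ does not imply (CC). Let $Y=c_0(\omega_1)$ with its usual cone. The unit vectors violate (CC). Yet every increasing family $(y_\alpha)_{\alpha<\omega_1}$ in $D$ is eventually constant. To see this, note that the finite sets $\{y_\alpha>1/n\}$ stabilize, so only countably many coordinates occur, and each coordinate stabilizes. Applying this to $y_\alpha=f(z_0)-f(z_\alpha)$ and using Theorem 2.1, we see that in this space the EVP in (ii) is true for single-valued $f$. It is false for set-valued $f$.

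\medskip
{\bf Theorem 4.2.} {\sl Let $Y$ be normed. Then $(Y,D)$ admits $\cH_{all}$ if and only if the following holds.

{\rm (R)} If $(k_n)\subset D$ and $\sup_nq(k_1+\cdots+k_n)<+\infty$, then $q(k_n)\to0$.}

\medskip
{\bf Proof.} Assume (R), and let $\sigma$ satisfy (3.1) with $H_\alpha\in\cH_{all}$. There are $\delta>0$ and $\alpha_1<\alpha_2<\cdots$ with $\inf q(H_{\alpha_n})\ge\delta$ for all $n$. The vectors $\sigma(\{\alpha_1,\dots,\alpha_n\})$ are the partial sums of a sequence $k_n\in H_{\alpha_n}$. By (R), $q$ is unbounded on them, and Lemma 4.1 applies.

Conversely, let $(k_n)$ violate (R). Since $q$ is monotone, we may pass to a subsequence and assume $\inf_nq(k_n)>0$. Put $H_\alpha=\{k_n:n\ge1\}$ for all $\alpha$ and $\sigma(s)=k_1+\cdots+k_{|s|}$. This is an $\cH_{all}$-summation on which $q$ is bounded.\eop

The sufficiency argument here is the usual one for regular cones; compare [16, 17]. For a Banach lattice, (R) says that norm bounded increasing sequences converge. Thus it holds in $\ell_2(\omega_1)$, which has no strictly positive continuous functional.

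\medskip
{\bf Theorem 4.3.} {\sl Let $Y$ be a separable normed space. Then every problem with the following property has an Ekeland point.

{\rm (E$_{loc}$)} For every flat $x$ and every $x'\in S(x)\setminus\{x\}$, there is a continuous $D$-monotone $\zeta:Y\to\mathbb R$, depending on $x$ and $x'$, with $\inf\zeta\circ f(x')<\inf\zeta\circ f(x)$.

In particular, $(Y,D)$ admits $\cH_{cv}$.}

\medskip
{\bf Proof.} In (E$_{loc}$) we have $\zeta\ge\inf\zeta\circ f(x)$ on $\cl(f(x)+D)$, so $f(x')\not\subset\cl(f(x)+D)$. A descent $(z_\alpha)$ of flat points would therefore give strictly increasing closed sets $C_\alpha=\cl(f(z_\alpha)+D)$, $\alpha<\omega_1$. Their union has a countable dense subset, which lies in some $C_\gamma$. Then $C_{\gamma+1}\subset C_\gamma$, a contradiction. Hence Theorem 2.1 applies.

For the last assertion, let $x'\preceq x$ and $F_\lambda(x',x)\subset H+D$ with $H\in\cH_{cv}$. Separating $0$ from $\cl(H+D)$ gives $l\in D^+$ with $c:=\inf l(H)>0$. Then $\inf l(f(x'))+c\le\inf l(f(x))$. Both infima are finite when the values of $f$ lie in $\cB_s$. So (E$_{loc}$) holds with $\zeta=l$.\eop

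Taking $\xi=0$ in Theorems 4.1--4.3 gives an EVP in which no scalarization has to be chosen.

\medskip
{\bf Corollary 4.1.} {\sl Let $Y$ be normed, let each $f(x)$ be $D$-bounded, and let $(F_\lambda)$ have property TI. Suppose that $S(x_0)\ne\emptyset$ and that every decreasing sequence in $S(x_0)$ has a lower bound. Suppose that for any distinct $x,x'\in S(x_0)$ one can select a set $H=F_\lambda(x',x)$ with $0\notin\cl(H+D)$. Then an Ekeland point exists in each of these cases:

{\rm (i)} {\rm (CC)} holds and the selected sets are weakly compact;

{\rm (ii)} {\rm (R)} holds;

{\rm (iii)} $Y$ is separable and the selected sets are convex.}

\medskip
Next we find the spaces in which no assumption on the cone is needed. A family $(e_i,e_i^*)$ in $Y\times Y^*$ is a {\it biorthogonal system} if $e_i^*(e_j)=\delta_{ij}$.

\medskip
{\bf Theorem 4.4.} {\sl Let $Y$ be a normed space.

{\rm (i)} $(Y,D)$ admits $\cH_{all}$ for every convex cone $D$ if and only if $\dim Y<\infty$.

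{\rm (ii)} Condition {\rm (E$_{loc}$)} guarantees an Ekeland point for every convex cone $D$ and every problem if and only if $Y$ is separable.

{\rm (iii)} $(Y,D)$ admits $\cH_{wc}$ for every convex cone $D$ if and only if $Y$ has no uncountable biorthogonal system.

In each case it is enough to consider closed cones.}

\medskip
{\bf Proof.} {\it Necessity in (i) and (iii).} Let $(e_i,e_i^*)_{i\in I\cup\{0\}}$ be a biorthogonal system, where $0\notin I$, scaled so that $\|e_i^*\|=1$. Consider the closed convex cone
$$D=\{y\in Y:(e_0^*+e_i^*)(y)\ge0\mbox{ for all }i\in I\}.$$
For $i\in I$ we have $e_i\in D$ and $q(e_i)\ge1/2$. Also $e_0-\sum_{i\in s}e_i\in D$ for every finite $s\subset I$. Hence $q(\sum_{i\in s}e_i)\le q(e_0)$, and $\sum_{i\in I}l(e_i)\le l(e_0)$ for all $l\in D^+$. So (R) fails if $I$ is infinite, and (CC) fails if $I$ is uncountable. Every infinite-dimensional normed space has an infinite biorthogonal system. Now apply Theorems 4.2 and 4.1.

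{\it Sufficiency in (i).} Take $l$ in the relative interior of $D^+$. There is $c>0$ such that $l-cm\in D^+$ for all $m\in D^+$ with $\|m\|\le1$. Thus $cq\le l\le\|l\|q$ on $D$. For $k_j\in D$ we get
$$c\sum_{j\le n}q(k_j)\le\|l\|\,q\Big(\sum_{j\le n}k_j\Big),$$
which gives (R).

{\it Sufficiency in (iii).} Suppose that (CC) fails for some $D$. Then there are $k_\alpha\in D\setminus-\cl(D)$, $\alpha<\omega_1$, with $\sum_\alpha l(k_\alpha)<+\infty$ for all $l\in D^+$. Choose $l_\alpha\in D^+$ with $l_\alpha(k_\alpha)=1$. Passing to an uncountable subfamily, we may assume $\sup_\alpha\|l_\alpha\|<+\infty$. Choose finite sets $E_\alpha\not\ni\alpha$ with
$$\sum_{\beta\notin E_\alpha\cup\{\alpha\}}l_\alpha(k_\beta)\le\frac12.$$
By the $\Delta$-system lemma there are an uncountable set $J$ and a finite set $E$ such that $E_\alpha\cap E_\beta=E$ for distinct $\alpha,\beta\in J$.

Select $\omega_1$ distinct indices from $J\setminus E$ recursively, so that each new index $\alpha$ satisfies $\alpha\notin E_\beta$ and $\beta\notin E_\alpha$ for all previously selected $\beta$. An index $\beta\notin E$ belongs to at most one $E_\alpha$ with $\alpha\in J$. So only countably many candidates are excluded at each step. The resulting uncountable set $I$ satisfies
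$$\sum_{\beta\in I\setminus\{\alpha\}}l_\alpha(k_\beta)\le\frac12\qquad(\alpha\in I).$$
All terms are nonnegative. Hence the formula $(Tc)_\beta=\sum_{\alpha\in I}c_\alpha l_\alpha(k_\beta)$ defines an operator on $\ell_1(I)$ with $\|T-{\rm Id}\|\le1/2$, and $T$ is invertible. For $\gamma\in I$, let $c^\gamma\in\ell_1(I)$ be the preimage of the $\gamma$th unit vector, and put $k_\gamma^*=\sum_\alpha c^\gamma_\alpha l_\alpha\in Y^*$. Then $k^*_\gamma(k_\beta)=\delta_{\gamma\beta}$ for $\gamma,\beta\in I$. This is an uncountable biorthogonal system.

{\it Proof of (ii).} Sufficiency is Theorem 4.3. Let $Y$ be nonseparable, let $k\ne0$, and put $D=[0,\infty)k$. Choose unit vectors $y_\alpha$, $\alpha<\omega_1$, with $y_\alpha$ outside the closed span $L_\alpha$ of $k$ and the $y_\beta$, $\beta<\alpha$. Put $X=\omega_1$, $x_0=0$, $\xi=0$, $F\equiv\{0\}$ and $f(\alpha)=\{0\}\cup\{y_\beta:\beta<\alpha\}$.

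Since $f(\alpha)+D\subset L_\alpha$, we have $\beta\preceq\alpha$ exactly when $\alpha\le\beta$. So this is a problem without an Ekeland point. Take $l_\alpha\in Y^*$ vanishing on $L_\alpha$ with $l_\alpha(y_\alpha)=-1$. Then $l_\alpha\in D^+$, and $\inf l_\alpha(f(\beta))<0=\inf l_\alpha(f(\alpha))$ for $\beta>\alpha$. Thus (E$_{loc}$) holds, even with linear functions.\eop

{\bf Remark 4.2.} Under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system [22]. Under the continuum hypothesis Kunen constructed one which has none (see [11]). So for Banach spaces the property in (iii) is equivalent to separability under the first axiom, and is strictly weaker under the second.

\medskip
A topological space is {\it ccc} if every disjoint family of nonempty open sets is countable.

\medskip
{\bf Theorem 4.5.} {\sl Let $K$ be a compact Hausdorff space, $Y=C(K)$, and $D$ the cone of nonnegative functions. Then $(Y,D)$ admits

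{\rm (i)} $\cH_{all}$ if and only if $K$ is finite;

{\rm (ii)} the class of the sets $H_{t,c}=\{y\in D:y(t)\ge c\}$, $t\in K$, $c>0$, if and only if $K$ is hereditarily Lindel\"of;

{\rm (iii)} $\cH_{wc}$ if and only if $K$ is ccc.}

\medskip
{\bf Proof.} On $D$ the function $q$ is the norm. A disjoint family of nonempty open sets supports nonnegative functions of norm one whose finite sums have norm at most one. This proves necessity in (i) and (iii). Sufficiency in (i) follows from Theorem 4.4.

(ii) If $K$ is not hereditarily Lindel\"of, there are open sets $U_\alpha$ and points $t_\alpha\in U_\alpha\setminus\bigcup_{\beta<\alpha}U_\beta$, $\alpha<\omega_1$. Take continuous $g_\alpha:K\to[0,1]$ vanishing off $U_\alpha$ with $g_\alpha(t_\alpha)=1$. Then $\sigma(s)=\max_{\alpha\in s}g_\alpha$, with $\sigma(\emptyset)=0$, is bounded and satisfies (3.1) for $H_\alpha=H_{t_\alpha,1}$.

Conversely, let $K$ be hereditarily Lindel\"of, and suppose that a bounded $\sigma$ satisfies (3.1) with $H_\alpha=H_{t_\alpha,c_\alpha}$. The pointwise suprema $u_\alpha=\sup_{s<\alpha}\sigma(s)$ are finite and lower semicontinuous, and they increase with $\alpha$. For each rational $r$ the open sets $\{u_\alpha>r\}$ are eventually constant, since their union is Lindel\"of. Hence $u_\alpha$ is eventually constant. But (3.1) gives $u_{\alpha+1}(t_\alpha)\ge u_\alpha(t_\alpha)+c_\alpha$ for every $\alpha$, a contradiction.

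(iii) Suppose that $\cH_{wc}$ is not admitted. By Theorem 4.1 and Lemma 4.1, there are nonzero $k_\alpha\in D$, $\alpha<\omega_1$, whose finite sums have norm at most some $M$. Passing to an uncountable subfamily, we find $\delta>0$ such that every $U_\alpha=\{k_\alpha>\delta\}$ is nonempty. If $U_s:=\bigcap_{\alpha\in s}U_\alpha$ is nonempty, then $|s|\le M/\delta$. So each $\alpha$ lies in a finite set $s$ which is maximal with $U_s\ne\emptyset$. There are uncountably many such maximal sets, and the corresponding $U_s$ are pairwise disjoint. Hence $K$ is not ccc.\eop

{\bf Remark 4.3.} The space $\beta\mathbb N$ is ccc but not hereditarily Lindel\"of. So $\ell_\infty$ admits $\cH_{wc}$ but not $\cH_{cv}$. The space $C[0,1]$ admits $\cH_{cv}$ but not $\cH_{all}$. Thus the restrictions on the selected sets in Corollary 4.1 are needed. For $\cH_{cv}$ and a general cone in a nonseparable space, we have no characterization simpler than Lemma 4.1.

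\medskip
The following example uses Kurepa's tree of well-ordered sets [13]. The proof in Step 1 is the standard ultrafilter proof of a lemma of Baumgartner, Malitz and Reinhardt [2].

\medskip
{\bf Example 4.1.} Let $X$ be the set of all well-ordered subsets of $\mathbb R$, and put $x_0=\emptyset$. Write $t\sqsubset x$ if $t$ is a proper initial segment of $x$. Each $x\in X$ is countable, so its predecessors form a countable chain. Every chain is countable, because it consists of initial segments of its union, which belongs to $X$.

Let $K$ be the set of all $\sqsubset$-antichains of $X$. It is closed in $\{0,1\}^X$, hence compact. Let $Y=C(K)$ with its usual cone, and let $k_x\in D\setminus\{0\}$ be the indicator function of $\{a\in K:x\in a\}$. Define $F$ by (3.4) with $H_x=\{k_x\}$, and put
$$f(x)=\Big\{-\sum_{t\in E}k_t:\ E\subset\{t:t\sqsubset x\}\mbox{ is finite}\Big\}.$$

{\it Step 1: $K$ is ccc.} Suppose that $V_\alpha=\{a\in K:P_\alpha\subset a,\ N_\alpha\cap a=\emptyset\}$, $\alpha<\omega_1$, are disjoint and nonempty, where $P_\alpha$ and $N_\alpha$ are finite. We may assume that the sets $P_\alpha\cup N_\alpha$ form a $\Delta$-system with root $Q$, that $P_\alpha\cap Q$ does not depend on $\alpha$, and that $P_\alpha\setminus Q=\{t^1_\alpha,\dots,t_\alpha^m\}$ with $m$ fixed.

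For $\alpha\ne\beta$, the set $P_\alpha\cup P_\beta$ misses $N_\alpha\cup N_\beta$, so it cannot be an antichain. Hence some $t^i_\alpha$ is comparable with some $t_\beta^j$. For fixed $\alpha$ and all but countably many $\beta$, this means $t_\alpha^i\sqsubset t_\beta^j$.

Let ${\cal U}$ be an ultrafilter on $\omega_1$ containing the cocountable sets. For each $\alpha$ there is a pair $(i,j)$ with $Z_\alpha=\{\beta:t_\alpha^i\sqsubset t_\beta^j\}\in{\cal U}$. One pair $(i,j)$ serves uncountably many $\alpha$. For any two of them the sets $Z_\alpha$ meet, so the points $t_\alpha^i$ have a common extension and are comparable. This gives an uncountable chain, which is impossible.

{\it Step 2: Corollary 4.1(i) applies.} Condition (CC) holds by Step 1 and Theorems 4.5 and 4.1. An antichain meets a chain at most once, so $f(X)$ lies in the unit ball.

If $x\sqsubset x'$, then $f(x)-k_x\subset f(x')$, so $x'\preceq x$. Conversely, let $x'\preceq x$ and $x'\ne x$. Since $0\in f(x)$, we have $k_x\le\sum_{t\in E}k_t$ for some finite set $E$ of predecessors of $x'$. Evaluating at the antichain $\{x\}$ gives $x\in E$. Therefore
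$$S(x)=\{x\}\cup\{x':x\sqsubset x'\}.$$
The union of a decreasing sequence is thus a lower bound for it.

{\it Step 3: a claim on pseudometrics.} Let $z\in X$ be bounded above in $\mathbb R$. Let $d$ be a pseudometric on $S(z)$ for which every decreasing sequence is Cauchy. We claim that $d(u,u')=0$ for some $u\in S(z)$ and $u'\in S(u)\setminus\{u\}$.

Put $X_b=\{x\in S(z):\sup x<b\}$, where $\sup\emptyset=-\infty$. For $x\in X_b$ and $\varepsilon>0$, there is $w\in X_b\cap S(x)$ such that
$$d(w,v)<\varepsilon\quad\mbox{for all }v\in X_b\cap S(w).\eqno{(4.1)}$$
Otherwise we could construct a decreasing sequence with all consecutive distances at least $\varepsilon$.

Take $b_1>\sup z$, and $w_1\in X_{b_1}$ satisfying (4.1) for $b=b_1$ and $\varepsilon=1$. Given $w_n\in X_{b_n}$, choose real numbers with $\sup w_n<r_n<b_{n+1}<b_n$. Then choose $w_{n+1}\in X_{b_{n+1}}\cap S(w_n\cup\{r_n\})$ satisfying (4.1) for $b=b_{n+1}$ and $\varepsilon=1/(n+1)$.

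The set $u=\bigcup_nw_n$ has no largest element, and $\sup u\le b_{n+1}<b_n$ for all $n$. Hence $u$ and $u'=u\cup\{\sup u\}$ are distinct points of every $X_{b_n}\cap S(w_n)$. So $d(u,u')<2/n$ for all $n$, which proves the claim.

{\it Step 4: the earlier hypotheses fail.} By Step 3 with $z=\emptyset$, no metric on $X$ makes all decreasing sequences Cauchy, as [12, Theorem 3.7] would require.

Now let $\xi:Y\to\mathbb R\cup\{\pm\infty\}$ be any $D$-monotone function such that $\eta=\inf\xi\circ f$ satisfies (A). There is $y=-\sum_{t\in E}k_t\in f(X)$ with $\xi(y)<+\infty$. If $E=\emptyset$, put $z=\emptyset$. Otherwise the largest member $t$ of $E$ is a proper initial segment of some set, so it is bounded above, and we put $z=t\cup\{r\}$ with $r>\sup t$. In both cases $z$ is bounded above and $y\in f(z)$.

Thus $\eta$ is bounded and monotone on $S(z)$, and Step 3 applies to $d(x,x')=|\eta(x)-\eta(x')|$. We obtain distinct $u,u'\in S(u)$ with $\eta(u')=\eta(u)\in\mathbb R$. So assumption (E) of [18, Theorem 3.1] fails for every such $\xi$, and so does its revised form in [19].

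\section*{\large\bf 5. Set-valued EVPs for lattice-valued metrics}

We finish with a setting in which (C) follows from completeness and semicontinuity. Let $Y$ be a Dedekind $\sigma$-complete vector lattice with positive cone $D$. We write $r_n\downarrow0$ if $(r_n)$ decreases and has infimum $0$.

A {\it $Y$-metric} is a symmetric map $\rho:X\times X\to D$ which vanishes exactly on the diagonal and satisfies the triangle inequality. A sequence $(x_n)$ converges to $u$ if $\rho(x_n,u)\le r_n$ for some $r_n\downarrow0$. It is Cauchy if, for some $r_n\downarrow0$, we have $\rho(x_n,x_m)\le r_n$ whenever $m\ge n$. We call $(X,\rho)$ complete if every Cauchy sequence converges. Nothing is assumed about nets.

We call $f:X\to2^Y\setminus\{\emptyset\}$ {\it lower closed} if the following two conditions hold.

(L1) If $x_n\to u$ and $f(x_n)\subset f(x_{n+1})+D$ for all $n$, then $f(x_n)\subset f(u)+D$ for all $n$.

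(L2) If $r_n\downarrow0$ and $y+r_n\in f(x)+D$ for all $n$, then $y\in f(x)+D$.

Condition (L1) is the sequential lower monotonicity used in [18]. Condition (L2) is automatic for single-valued maps. An EVP for single-valued maps into $L^0$ on random metric spaces was proved by Guo and Yang [8]. The next theorem determines the lattices for which sequential completeness suffices. Its condition (i) is a standard form of the countable sup property [15].

\medskip
{\bf Theorem 5.1.} {\sl The following are equivalent.

{\rm (i)} Every order bounded set of pairwise disjoint elements of $D\setminus\{0\}$ is countable.

{\rm (ii)} For every complete $Y$-metric space $(X,\rho)$, every lower closed $f$ with $f(X)\in\cB_o$ and every $x_0\in X$, some $\hat x\in X$ satisfies

\quad{\rm (a)} $f(x_0)\subset f(\hat x)+\rho(\hat x,x_0)+D$;

\quad{\rm (b)} $f(\hat x)\not\subset f(x)+\rho(x,\hat x)+D$ for all $x\ne\hat x$.

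{\rm (iii)} Statement {\rm (ii)} holds for single-valued $f$.}

\medskip
{\bf Proof.} (i)$\Rightarrow$(ii). Let $\cH$ be the class of singletons in $D\setminus\{0\}$. If $\cH$ is not $\cB_o$-divergent, there are nonzero $k_\alpha\in D$, $\alpha<\omega_1$, whose finite sums lie below some $e\in D$. The ideal generated by $e$ is Dedekind $\sigma$-complete and has order unit $e$. By the Kakutani--Krein theorem it is lattice isomorphic to a space $C(K)$, with $e$ corresponding to $1$. By (i), $K$ is ccc. This contradicts Theorem 4.5(iii) and Lemma 4.1. So $\cH$ is $\cB_o$-divergent.

We apply Theorem 3.1 with $F(x',x)=\{\rho(x',x)\}$ and $\xi=0$. Only (C) needs proof. Let $(x_n)$ be decreasing, let $f(X)\subset b+D$, and fix $y_1\in f(x_1)$. The sums $t_n=\sum_{1\le i<n}\rho(x_{i+1},x_i)$ satisfy $y_1-t_n\in f(x_n)+D$, so $t_n\le y_1-b$. Hence $t=\sup_nt_n$ exists, and $\rho(x_n,x_m)\le t-t_n$ for $m\ge n$. By completeness there are $u\in X$ and $r_m\downarrow0$ with $\rho(x_m,u)\le r_m$.

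Let $y\in f(x_n)$ and $m>n$. By (L1),
$$y-\rho(u,x_n)+r_m\ \ge\ y-\rho(x_m,x_n)\in f(x_m)+D\subset f(u)+D.$$
By (L2), $y-\rho(u,x_n)\in f(u)+D$. Thus $u\preceq x_n$ for all $n$, and (C) holds.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Suppose that $k_\alpha\in D\setminus\{0\}$, $\alpha<\omega_1$, are pairwise disjoint and lie below $e$. Put $u_0=0$ and $u_\alpha=\sup_{\beta<\alpha}k_\beta$. Since $u_\alpha\wedge k_\alpha=0$, this family is strictly increasing. Let $X=\{u_\alpha:\alpha<\omega_1\}$, $\rho(x,x')=|x-x'|$ and $f(x)=\{-x\}$. Then $f(X)\subset-e+D$. An increasing convergent sequence lies below its limit, so $f$ is lower closed.

Let $(x_n)$ be Cauchy, with $r_n\downarrow0$ as in the definition. It has a subsequence $x_{n_j}=u_{\alpha_j}$ with $(\alpha_j)$ nondecreasing. For $\gamma=\sup_j\alpha_j$ we have $u_\gamma-x_{n_j}\downarrow0$. If $n_j\ge n$, then $|x_n-u_\gamma|\le r_n+(u_\gamma-x_{n_j})$. Taking the infimum over $j$ gives $|x_n-u_\gamma|\le r_n$. So $X$ is complete.

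Finally, $-u_\alpha=-u_{\alpha+1}+\rho(u_{\alpha+1},u_\alpha)$ for every $\alpha$. Hence no point satisfies (b), contrary to (iii).\eop

\noindent{\bf References}
\begin{description}
\small
\item{[1]} T. Q. Bao, C. Guti\'errez, V. Novo, J. L. R\'odenas-Pedregosa, Exact and approximate vector Ekeland variational principles, Optimization, 71 (2022).
\item{[2]} J. Baumgartner, J. Malitz, W. Reinhardt, Embedding trees in the rationals, Proc. Nat. Acad. Sci. U.S.A., 67 (1970), 1748-1753.
\item{[3]} E. M. Bednarczuk, D. Zagrodny, Vector variational principle, Arch. Math. (Basel), 93 (2009), 577-586.
\item{[4]} H. Br\'ezis, F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, Adv. Math., 21 (1976), 355-364.
\item{[5]} I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), 324-353.
\item{[6]} F. Flores-Baz\'an, C. Guti\'errez, V. Novo, A Br\'ezis-Browder principle on partially ordered spaces and related ordering theorems, J. Math. Anal. Appl., 375 (2011), 245-260.
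\item{[7]} L. Gajek, D. Zagrodny, Countably orderable sets and their applications in optimization, Optimization, 26 (1992), 287-301.
\item{[8]} T. X. Guo, Y. J. Yang, Ekeland's variational principle for an $\bar L^0$-valued function on a complete random metric space, arXiv:1107.4726.
\item{[9]} C. Guti\'errez, B. Jim\'enez, V. Novo, A set-valued Ekeland's variational principle in vector optimization, SIAM J. Control Optim., 47 (2008), 883-903.
\item{[10]} T. X. D. Ha, Some variants of the Ekeland variational principle for a set-valued map, J. Optim. Theory Appl., 124 (2005), 187-206.
\item{[11]} P. H\'ajek, V. Montesinos Santaluc\'{\i}a, J. Vanderwerff, V. Zizler, Biorthogonal Systems in Banach Spaces, Springer, New York, 2008.
\item{[12]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems revisited, J. Math. Anal. Appl., 486 (2020), 123935. Theorem numbers refer to arXiv:1805.12193.
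\item{[13]} G. Kurepa, Ensembles ordonn\'es et leurs sous-ensembles bien ordonn\'es, C. R. Acad. Sci. Paris, 242 (1956), 2202-2203.
\item{[14]} C. G. Liu, K. F. Ng, Ekeland's variational principle for set-valued functions, SIAM J. Optim., 21 (2011), 41-56.
\item{[15]} W. A. J. Luxemburg, A. C. Zaanen, Riesz Spaces I, North-Holland, Amsterdam, 1971.
\item{[16]} A. B. N\'emeth, A nonconvex vector minimization problem, Nonlinear Anal., 10 (1986), 669-678.
\item{[17]} J. H. Qiu, Set-valued quasi-metrics and a general Ekeland's variational principle in vector optimization, SIAM J. Control Optim., 51 (2013), 1350-1371.
\item{[18]} J. H. Qiu, A pre-order principle and set-valued Ekeland variational principle, J. Math. Anal. Appl., 419 (2014), 904-937; arXiv:1311.4951.
\item{[19]} J. H. Qiu, A revised pre-order principle and set-valued Ekeland variational principle, arXiv:1405.1522.
\item{[20]} J. H. Qiu, Ekeland variational principles with set-valued objective functions and set-valued perturbations, arXiv:1708.05126.
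\item{[21]} C. Tammer, C. Z\u{a}linescu, Vector variational principles for set-valued functions, Optimization, 60 (2011), 839-857.
\item{[22]} S. Todor\v{c}evi\'c, Biorthogonal systems and quotient spaces via Baire category methods, Math. Ann., 335 (2006), 687-715.
\end{description}
\end{document}
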